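# Consistency of Majority-of-the-Bests: A Short Proof via Replacing Repeated Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority-of-the-Bests (MoB) chooses a language model's answer by bootstrapping the Best-of-$m$ answer distribution from $N$ generated outputs. Rakhsha et al. (2025) proved that this estimate is consistent when $m\to\infty$ and $m/N\to0$. Their proof computes an extreme-value limit under tail assumptions and then invokes a general theorem on the $m$-out-of-$n$ bootstrap. We give a direct proof that needs neither step. We take two resamples and replace the repeated draws of the second with fresh outputs. This makes the two independent, and it changes the winner with probability $O(m/N)$. The argument is self-contained and bounds the mean squared error by $6m/N$ for every reward distribution and all $m$ and $N$.

## 1 Introduction

Best-of-$N$ (BoN) generates $N$ outputs and returns the answer of the one that a reward model scores highest. When the reward model is imperfect, this answer can remain random however large $N$ is. Rakhsha et al. (2025) therefore proposed MoB, which estimates the answer distribution of Best-of-$m$ by resampling and returns its mode. Their main theorem states that the estimate is consistent.

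The only earlier proof we know is theirs, and it has two stages. The first shows that the Best-of-$m$ distribution has a limit, through the joint limit law of two rescaled maxima. The second constructs an auxiliary statistic and checks the hypotheses of Theorem 2 of Bickel, Götze, and van Zwet (1997), which supplies the analysis of the resampling.

We replace both stages, including the cited theorem, with one second-moment calculation. It rests on the fact that each of several i.i.d. outputs is equally likely to be the best. The calculation also removes the tail assumptions and the condition $m\to\infty$, and it gives the correct worst-case rate. The complete proof is Appendix A.

The ingredients are classical. Studying a resampling distribution through two independent replicates goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019) for the bootstrap. Replacing observations with independent copies is familiar from the Efron–Stein inequality (Efron and Stein, 1981). Our only lemma is the observation behind MinHash (Broder, 1997). Our contribution is to combine them so that a single replacement controls bias and variance together.

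## 2 Background

This section fixes notation and recalls the result to be proved. Let $Y_1,\dots,Y_N$ be i.i.d. outputs from a base model $p_{\rm ref}$. An output $y$ has a real reward $r(y)$ and a final answer $f(y)$, which takes one of $K<\infty$ values. Given a list of outputs, BoN returns the answer of an entry with the highest reward. We write $\pi_m$ for the distribution of this answer on $m$ independent outputs, viewed as a vector in $\mathbb R^K$.

The original statement leaves ties unspecified. We choose uniformly among the tied entries of the list. Choosing the first tied entry gives the same distributions, because all our lists are exchangeable. Section 5 covers every other rule.

**Bootstrapping.** A *resample* is a list $Y_{I_1},\dots,Y_{I_m}$ whose indices are i.i.d. uniform on $\{1,\dots,N\}$ and independent of the outputs. The estimate $\hat\pi_{m,N}$ is the conditional distribution, given the outputs, of BoN's answer on a resample. MoB returns a mode of $\hat\pi_{m,N}$.

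**The consistency theorem.** Theorem 1 of Rakhsha et al. (2025), stated in full as their Theorem 3, makes the following assumption.

> **(T)** For each answer $z$ with $0<\mathbb P(f(Y)=z)<1$, let $F_0$ and $F_1$ be the distribution functions of $r(Y)$ given $f(Y)=z$ and given $f(Y)\ne z$. Let $x_0$ and $x_1$ be their right endpoints. If $x_0=x_1$, then $F_0$ and $F_1$ are continuous and strictly increasing, and $(1-F_0(x))/(1-F_1(x))$ has a limit in $[0,\infty]$ as $x\uparrow x_0$.

It concludes that, if $m\to\infty$ and $m/N\to0$, then

$$
\lim_{N\to\infty}\mathbb P\big(\|\hat\pi_{m,N}-\pi_m\|_1\ge\epsilon\big)=0\qquad\text{for every }\epsilon>0. \tag{1}
$$

## 3 Motivation: Repeated Draws

If no index were ever drawn twice, two resamples would be two independent samples from $p_{\rm ref}$, and (1) would be easy. However, $2m$ draws avoid all repetitions with high probability only when $m^2/N\to0$. This already excludes the choice $m=\sqrt N$ used by Rakhsha et al. (2025).

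To reach the whole range $m/N\to0$, we use the fact that BoN reports only one entry. Although the number of repeated draws may be large, their expected fraction is $O(m/N)$. *Replacing a small fraction of a sample, chosen without looking at the rewards, is unlikely to change its best element.*

## 4 Consistency of Majority-of-the-Bests

We first describe an idealized calculation in which fresh outputs are available, and then pass to the bootstrap.

### 4.1 With Fresh Outputs

Let $e_z$ be the one-hot vector of the answer $z$. Let $Z$ be BoN's answer on a resample, and let $Z'$ be its answer on $m$ outputs that are i.i.d. and independent of that resample. Since $e_{Z'}$ has mean $\pi_m$,

$$
\mathbb E\langle e_Z-\pi_m,\;e_{Z'}-\pi_m\rangle=0 .
$$

### 4.2 With Resampled Outputs

If $Z'$ comes from a second resample instead, the same expectation equals the mean squared error of $\hat\pi_{m,N}$. Replacing that resample's repeated draws with fresh outputs takes us back to Section 4.1. The error is therefore controlled by the probability that the replacement changes the winner.

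**Theorem 1.** *For every base model and reward model, and all $m,N\ge1$,*

$$
\mathbb E\|\hat\pi_{m,N}-\pi_m\|_2^2\le\frac{6m}{N}.
$$

*In particular, (1) holds whenever $m/N\to0$.*

The proof is in Appendix A. The theorem also gives a finite-sample guarantee for MoB's answer. Suppose the mode of $\pi_m$ leads every other answer by at least $\Delta>0$. MoB can miss it only if $\|\hat\pi_{m,N}-\pi_m\|_2^2\ge\Delta^2/2$, which has probability at most $12m/(N\Delta^2)$.

Controlling a variance through the overlap of two subsamples is standard for U-statistics, which sample without replacement (Hoeffding, 1948). Oorschot, Segers, and Zhou (2023) develop this for kernels that depend on the top few observations. Su (2026) studies the overlap of bootstrap resamples for Betti curves. With negative distance as the reward, $\hat\pi_{m,N}$ is the bagged nearest-neighbor estimate (Hall and Samworth, 2005; Biau, Cérou, and Guyader, 2010). The target in that setting is a fixed regression function or classifier, whereas Theorem 1 does not require $\pi_m$ to converge.

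## 5 Conditions for Consistency

We now examine the remaining conditions. Theorem 1 does not use (T). For example, it covers a judge that gives its top integer score to several different answers, which (T) excludes. Under the original hypotheses, our convention for ties can be dropped too.

**Proposition 2.** *If (T) holds, $m\to\infty$, and $m/N\to0$, then (1) holds for every tie-breaking rule.*

The condition $m/N\to0$ cannot be dropped, and the rate in Theorem 1 is sharp up to a constant.

**Proposition 3.** *There is a model with two answers that satisfies (T) and has $\mathbb E\|\hat\pi_{m,N}-\pi_m\|_2^2\ge m/(11N)$ for all $1\le m\le N$.*

The error is bounded, so its convergence to zero in probability is equivalent to convergence in mean square. For this model and $m\le N$, (1) therefore holds exactly when $m/N\to0$. Both propositions are proved in Appendix B.

## 6 Conclusion and Future Work

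The consistency of MoB's bootstrap follows from symmetry and a count of repeated draws. The formula of Rakhsha et al. (2025) for $\lim_m\pi_m$ is a separate result, which we neither use nor reprove. Like their theorem, ours concerns a deterministic $m$. Guarantees for their data-dependent choice of $m$ are a natural next question.

## List of Appendices

- Appendix A proves Theorem 1.
- Appendix B proves Propositions 2 and 3. Neither is used in Appendix A.

## A Theoretical Results

### A.1 Stability of BoN's Answer

Extend the outputs to an infinite i.i.d. sequence $\mathbf Y=(Y_1,Y_2,\dots)$, independent of all resampling indices. For a finite nonempty set $A$ of indices, let $b(A)$ be the average of $e_{f(Y_i)}$ over the indices $i$ that have the highest reward in $A$. Without ties, this is the one-hot vector of the winning answer. If $S$ is the set of indices occurring in a resample, then

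$$
\mathbb E\,b(A)=\pi_m\quad\text{when }|A|=m,\qquad\qquad \mathbb E[\,b(S)\mid\mathbf Y\,]=\hat\pi_{m,N}. \tag{2}
$$

The first identity is the definition of $\pi_m$. For the second, condition on $\mathbf Y$ and $S$. The law of the index list is invariant under relabeling the elements of $S$, so each highest-reward index in $S$ is equally likely to be selected.

**Lemma 4** (after Broder, 1997). *For fixed finite nonempty index sets $A$ and $B$ with symmetric difference $A\triangle B$,*

$$
\mathbb E\|b(A)-b(B)\|_1\le\frac{2\,|A\triangle B|}{|A\cup B|}.
$$

*Proof.* Sort $A\cup B$ by decreasing reward, putting ties in uniformly random order. Let $Z_A$ and $Z_B$ be the answers at the first index belonging to $A$ and to $B$, respectively. Since the outputs are i.i.d., the first index overall is uniform on $A\cup B$. If it lies in $A\cap B$, then $Z_A=Z_B$. Hence $\mathbb E\|e_{Z_A}-e_{Z_B}\|_1\le2|A\triangle B|/|A\cup B|$. The claim follows by Jensen's inequality, since $b(A)-b(B)=\mathbb E[e_{Z_A}-e_{Z_B}\mid\mathbf Y]$. ∎

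### A.2 Proof of Theorem 1

We restate the theorem with an explicit form of (1).

**Theorem 1.** *For all $m,N\ge1$ and $\epsilon>0$,*

$$
\mathbb E\|\hat\pi_{m,N}-\pi_m\|_2^2\le\frac{6m}{N}
\qquad\text{and}\qquad
\mathbb P\big(\|\hat\pi_{m,N}-\pi_m\|_1\ge\epsilon\big)\le\frac{6Km}{N\epsilon^2}.
$$

*Proof.* Draw $2m$ independent uniform indices from $\{1,\dots,N\}$. Let $S$ be the set of the first $m$ draws and $T$ the set of the last $m$. Let $C$ count those of the last $m$ draws that repeat any earlier draw. Draw number $t$ is a repeat with probability at most $(t-1)/N$, so summing over $m<t\le 2m$ gives $\mathbb EC\le 3m^2/(2N)$.

Replace these repeats with fresh indices:

$$
T'=(T\setminus S)\cup\{N+1,\dots,N+C\}.
$$

Since $|T\setminus S|=m-C$ and $|T\cap S|\le C$, we have

$$
|T'|=m,\qquad T'\cap S=\emptyset,\qquad |T\triangle T'|\le2C.
$$

Therefore

$$
\begin{aligned}
\mathbb E\|\hat\pi_{m,N}-\pi_m\|_2^2
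&=\mathbb E\big\langle b(S)-\pi_m,\;b(T)-\pi_m\big\rangle\\
&=\mathbb E\big\langle b(S)-\pi_m,\;b(T)-b(T')\big\rangle\\
&\le\mathbb E\|b(T)-b(T')\|_1\\
&\le\frac{4\,\mathbb EC}{m}\le\frac{6m}{N}.
\end{aligned}
$$

The first line uses (2) and the independence of $S$ and $T$ given $\mathbf Y$. The second holds because, given the draws, $b(T')$ is independent of $b(S)$ and has mean $\pi_m$. The third holds because each coordinate of $b(S)-\pi_m$ lies in $[-1,1]$. The fourth is Lemma 4, applied given the draws, with $|T\cup T'|\ge m$.

The probability bound follows from $\|v\|_1^2\le K\|v\|_2^2$ and Markov's inequality. ∎

## B Additional Results

### B.1 Proof of Proposition 2

Let $\tau_d$ be the probability that, among $d$ independent outputs, two with different answers share the highest reward. We first show that $\tau_d\le\theta^d$ for some $\theta\in[0,1)$.

This is trivial if one answer has probability one. Otherwise, among the answers of positive probability, choose $z$ whose conditional reward distribution has the largest right endpoint. In the notation of (T), this gives $x_1\le x_0$.

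- If $x_1=x_0$, then $F_0$ and $F_1$ are continuous. The reward has no atoms, so $\tau_d=0$.
- If $x_1<x_0$, then almost surely every output with reward above $x_1$ has answer $z$. We may take $\theta=\mathbb P(r(Y)\le x_1)<1$.

Changing the tie-breaking rule moves $\pi_m$ by at most $2\tau_m\le2\theta^m$ in $\ell_1$. It moves $\hat\pi_{m,N}$ by at most $2\,\mathbb E\tau_{|S|}$ in expected $\ell_1$ distance, since given its indices a resample involves $|S|$ independent outputs.

Counting repeats gives $\mathbb E(m-|S|)\le m^2/(2N)$, so $\mathbb P(|S|\le m/2)\le m/N$. Hence $\mathbb E\tau_{|S|}\le\theta^{m/2}+m/N$. Both changes tend to zero, and Theorem 1 gives (1). ∎

### B.2 Proof of Proposition 3

Let the reward be uniform on $[0,1]$ and the answer an independent fair bit. Then (T) holds and $\pi_m=(\tfrac12,\tfrac12)$.

Given the rewards, let $w_i$ be the probability that index $i$ wins a resample. Then $\hat\pi_{m,N}=\sum_iw_ie_{f(Y_i)}$. The answers are independent of each other and of the weights, so

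$$
\mathbb E\|\hat\pi_{m,N}-\pi_m\|_2^2=\tfrac12\,\mathbb E\sum_iw_i^2 .
$$

Put $\ell=\lceil N/m\rceil\le\min(N,2N/m)$. The $\ell$ outputs with the highest rewards have total weight $1-(1-\ell/N)^m\ge1-e^{-1}$. By the Cauchy–Schwarz inequality,

$$
\tfrac12\sum_iw_i^2\ge\frac{(1-e^{-1})^2}{2\ell}\ge\frac{(1-e^{-1})^2}{4}\cdot\frac mN\ge\frac{m}{11N}.
$$

This proves the proposition. ∎
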